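# When statistical learning entails knowledge, and at what price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz-Pachón, Gallegos, Hössjer and Rao showed that an agent can learn a proposition without acquiring knowledge of the reason why it is true. We determine how large this gap can be. Suppose that there are $M$ possible explanations, and that each proposition about them can be learned at resolution $\epsilon$ from $N$ independent observations. We prove that $O(R(\log M)^{1/R}N)$ observations then suffice for knowledge at resolution $R\epsilon$, for every positive integer $R$. No regularity is required of the statistical model. We also prove that the exponent $1/R$ is optimal for every $R$. Thus learning entails knowledge up to a factor $\log\log M$ in data and resolution, but not up to constant factors. For estimation in a metric space, $M$ can be replaced by a covering number. It follows that, under a very weak entropy condition, the minimax exponent of estimation equals that of the hardest binary test.

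## 1. Introduction

### 1.1 Learning and knowledge acquisition

A true belief may be held for the wrong reason. In one of Gettier's examples [10], a person correctly believes a disjunction but is mistaken about which disjunct holds. Hössjer, Díaz-Pachón and Rao [14] gave this distinction a statistical form. An agent *learns* a proposition with truth set $\mathsf T$ when its beliefs move toward the correct side of $\mathsf T$. Knowledge acquisition (KA) also requires that they concentrate near the true world.

Díaz-Pachón, Gallegos, Hössjer and Rao [7] developed this framework and argued that statistical learning does not always entail knowledge. In their examples, the agent's features settle some propositions and leave others out of reach. This leaves a basic question open.

> If the data suffice to learn each proposition separately, must they suffice for knowledge? If not, how much more is needed?

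Let $G(M,R)$ be the largest possible ratio between the sample size needed for knowledge at resolution $R\epsilon$ and the sample size needed for learning at resolution $\epsilon$, over all problems with $M$ explanations. Section 2 gives the definitions. Throughout, $\log$ has base 2.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all integers $M\ge4$ and $R\ge1$,*
$$
\frac{c}{R^{3}}\left(\frac{\log M}{\log\log M}\right)^{1/R}\le G(M,R)\le C\,R\,(\log M)^{1/R}.
$$

### 1.2 From tests to estimators

Learning is a testing problem and KA is an estimation problem. The classical passage between them, due to Le Cam [18] and Birgé [2], tests the points of a net and takes a union bound. It also underlies the theory of posterior contraction [11]. In our generality it costs a factor $\log M$, which is the case $R=1$ of Theorem 1.1.

More is known under additional structure. Entropy determines minimax rates for suitable density classes and losses [25]. Testing determines the rate for certain real functionals [8, 23]. In Gaussian models, some Lipschitz functionals are as hard to estimate as the whole parameter [21], and some properties of Boolean functions are as hard to test as to learn [12]. For classification, learning has been reduced to refutation [16], although the best risk in one fixed class can be much easier to estimate than to attain [15]. For global losses, lower bounds usually rely on the many-hypothesis methods of Fano and Assouad [26].

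We know of no earlier bound that improves on the order $\log M$ for arbitrary models and losses.

### 1.3 The novelties of this article

**(i)** We construct an agent that turns learning into knowledge (Theorem 3.1). Its cost is governed by the endogenous information $I$ of the truth under its prior, in the sense of [4]. The cost grows like $I^{1/R}$, and like $\log I$ for the best choice of $R$.

**(ii)** In metric spaces, we show that testing one mixture against another determines the minimax rate up to factors logarithmic in the entropy (Corollary 3.3). A second construction, based on Gibbs distributions, needs only a constant multiple of the data (Theorem 3.2).

**(iii)** We prove that the exponent $1/R$ cannot be improved (Theorem 4.1). In particular, there is a problem in which one observation suffices for learning, while no sample size suffices for knowledge at any resolution.

Several tools are borrowed. Proposition 2.3 is the error-correcting output code argument [6, 13]. Isolating one solution by random sampling is an idea of Valiant and Vazirani [24], used for reductions from search to decision in [1]. The random cells in Theorem 3.2 follow work on metric decompositions [3, 19, 20]. Our contributions are the iteration that converts these steps into the law $I^{1/R}$, and the construction that attains this law.

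### 1.4 Organization of article

Section 2 sets up the framework. Section 3 derives knowledge from learning, and Section 4 gives the lower bounds. Section 5 discusses what remains open. The proofs are in the Supplement, which follows the discussion.

## 2. Learning and knowledge

### 2.1 Worlds and explanations

A *problem* consists of a set $\Omega$ of worlds, a set $\mathcal X$ of explanations, a discrepancy $d:\mathcal X\times\Omega\to[0,\infty]$, and, for each world $\omega$, the law of one observation. Observations are independent and identically distributed. Probabilities and expectations in world $\omega$ are written $\Pr_\omega$ and $\mathbf E_\omega$. The explanations that are correct to within $t$ form the set
$$
\mathsf S_t(\omega)=\{x\in\mathcal X: d(x,\omega)\le t\}.
$$
We assume that $\mathsf S_0(\omega)\ne\emptyset$ for every $\omega$.

**Example 1 (Metric problems).** Here $\Omega=\mathcal X$, $d$ is a metric, and $\mathsf S_t(x_0)$ is the closed ball around the true world $x_0$. This is the main setting of [7].

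**Example 2 (Misspecification).** The explanations form a finite subset of a metric space containing $\Omega$. The discrepancy is the distance from $\omega$ to $x$, minus the distance from $\omega$ to the nearest explanation. This extension is proposed in [7, Section 6.2.6].

**Example 3 (Excess risk).** The explanations are finitely many predictors, and $d(x,\omega)$ is the expected loss of $x$ minus that of the best predictor.

### 2.2 Learning and knowledge acquisition

A set $\mathsf T\subset\mathcal X$ stands for the proposition that one of its members is a correct explanation. We use finite-sample versions of the notions in [7], required to hold in every world.

**Definition 2.1.** The *learning size* $N_L(\epsilon)$ is the least $N\ge1$ with the following property. For each $\mathsf T\subset\mathcal X$ and $t\ge0$, some test based on $N$ observations

- accepts with probability at least $3/4$ whenever $\mathsf T$ meets $\mathsf S_t(\omega)$, and
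- rejects with probability at least $3/4$ whenever $\mathsf T$ misses $\mathsf S_{t+\epsilon}(\omega)$.

**Definition 2.2.** The *knowledge size* $N_K(\rho)$ is the least $N\ge1$ for which an agent can form a belief $\mathbf P$ on $\mathcal X$ from $N$ observations, such that $\mathbf E_\omega\mathbf P(\mathsf S_\rho(\omega))\ge3/4$ for every $\omega$.

Either size is infinite if no such $N$ exists. A draw from $\mathbf P$ is a randomized estimator, so $N_K$ is the usual minimax sample size. The quantity $G(M,R)$ is the supremum of $N_K(R\epsilon)/N_L(\epsilon)$ over all $\epsilon>0$ and all problems with $|\mathcal X|=M$ and $N_L(\epsilon)<\infty$.

In a metric problem, call two sets *$\epsilon$-separated* if all distances between them exceed $\epsilon$. By the triangle inequality, $N_L(\epsilon)$ is the least sample size at which any two $\epsilon$-separated sets can be tested against each other with errors at most $1/4$.

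Different propositions may use unrelated tests, and a typical data set may mislead many of them. Nevertheless, an isolated explanation can be found at no extra cost.

**Proposition 2.3.** *Suppose that the tests of Definition 2.1 have errors at most $\delta$. For any $t$ and any finite family $(\mathsf T_u)$ of subsets of $\mathcal X$, there is a rule that selects an index from the same data and has the following property. If $\mathsf T_{u^*}$ meets $\mathsf S_t(\omega)$ and every other $\mathsf T_u$ misses $\mathsf S_{t+\epsilon}(\omega)$, it selects $u^*$ with probability at least $1-4\delta$.*

Any large gap between learning and knowledge must therefore come from explanations that are nearly correct.

## 3. From learning to knowledge

### 3.1 General discrepancies

**Theorem 3.1.** *Let $\mathbf P_0$ be a countably supported prior on $\mathcal X$. Let $I\ge1$, $t\ge0$, $0<\eta<1$, and let $R\ge1$ be an integer. If $N_L(\epsilon)<\infty$, an agent can form a belief $\mathbf P$ from at most*
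$$
C\,R\,I^{1/R}\log(2/\eta)\,N_L(\epsilon)
$$
*observations, such that*
$$
\mathbf E_\omega\mathbf P(\mathsf S_{t+R\epsilon}(\omega))\ge1-\eta
\quad\text{whenever}\quad
\mathbf P_0(\mathsf S_t(\omega))\ge2^{-I}.
$$
*Here $C$ is an absolute constant.*

The uniform prior, with $t=0$ and $\eta=1/4$, gives the upper bound of Theorem 1.1.

The mechanism can be stated in terms of active information, the logarithm of the ratio between new and old belief. If the current belief gives $\mathsf S_{t+\epsilon}$ probability $2^{-v}$, then one batch of data supplies, on average, at least $v/4-5$ bits of active information about the smaller set $\mathsf S_t$. The total active information about $\mathsf S_t$ cannot exceed $I$. Hence $v$ cannot remain large for long. Repeating the argument on successive levels gives the exponent $1/R$.

### 3.2 Metric problems and Gibbs distributions

Consider a totally bounded metric problem. Let $H=H(\epsilon)$ be the larger of $2$ and the logarithm of the least number of closed $\epsilon$-balls that cover $\mathcal X$.

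**Theorem 3.2.** *We have $N_L(3\epsilon)\le N_K(\epsilon)$. Conversely, there is an absolute constant $C$ such that, for all integers $R,k\ge1$,*
$$
N_K\big((R+1)\epsilon\big)\le C\,R\,H^{1/R}\,N_L(\epsilon),\tag{1}
$$
$$
N_K\big(201\,k\,H^{1/k}\epsilon\big)\le C\,k\log(2k)\,N_L(\epsilon).\tag{2}
$$

Thus the loss $H^{\gamma}$, for any fixed $\gamma>0$, can be paid either in data or in resolution. In (2), the agent uses its tests to imitate a Gibbs distribution whose single feature is the unknown distance to the true world.

**Corollary 3.3.** *Put $\ell=\lceil\log H(\epsilon)\rceil$, and let $C$ be as in Theorem 3.2.*

1. *$N_K(2\ell\epsilon)\le 2C\ell\,N_L(\epsilon)$.*
2. *If each real 1-Lipschitz function of $x_0$ can be estimated to within $\epsilon/3$, with probability at least $3/4$, from $N$ observations, then $N_K(2\ell\epsilon)\le2C\ell N$.*
3. *Suppose that the model is dominated and $N<N_K(2\ell\epsilon)/(2C\ell)$. Then there are two priors with finite, $\epsilon$-separated supports whose marginal laws for $N$ observations are within total variation distance $4/5$.*
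4. *If $\log H(\epsilon)=\epsilon^{-o(1)}$, then $\log N_K(\epsilon)/\log(1/\epsilon)$ and $\log N_L(\epsilon)/\log(1/\epsilon)$ have the same upper limit and the same lower limit as $\epsilon\to0$.*

For the unit ball of any norm on $\mathbb R^p$, we have $\ell=O(\log p+\log\log(1/\epsilon))$. For classes with polynomial entropy, such as Hölder balls, $\ell=O(\log(1/\epsilon))$. Part 3 shows that Le Cam's method with two mixtures is nearly optimal on these spaces, for any dominated model.

**Remark 1.** Ordinary Bayesian agents inherit these bounds on average. Suppose that an estimator is within $\rho$ of the truth with probability at least $1-\eta$ in every world, and draw $x_0$ from any prior for which a posterior is defined. Given the data, $x_0$ and a posterior draw have the same law. Both are therefore within $\rho$ of the estimator with probability at least $1-2\eta$. So the expected posterior mass of $\mathsf S_{2\rho}(x_0)$ is at least $1-2\eta$.

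## 4. Fundamental limits of knowledge

### 4.1 Optimality of the exponent

**Theorem 4.1.** *Let $M\ge4$ and $R\ge1$ be integers, and put*
$$
h=\log M,\qquad n=\lceil10\log h\rceil,\qquad
L=\Big\lfloor\Big(\frac{h}{2n}\Big)^{1/R}\Big\rfloor,\qquad
k=\Big\lfloor\frac{L}{2^{13}R^3}\Big\rfloor .
$$
*If $k\ge1$, there is a problem with $M$ explanations and finitely many worlds such that:*

1. *$N_L(1)=1$.*
2. *If $\omega$ is uniformly distributed, every estimator based on $k$ observations lies in $\mathsf S_R(\omega)$ with probability at most $1/4$.*

Hence $G(M,R)\ge k+1$, an inequality that is trivial when $k=0$. Since $k+1\ge(L+1)/(2^{13}R^3)$, the lower bound of Theorem 1.1 follows.

In the construction, a short disjunction is learned by checking its disjuncts. A long disjunction is approximately true in all but a few worlds, so the agent only has to rule those worlds out. This second method gives no indication of which disjunct holds.

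**Remark 2.** The discrepancy in Theorem 4.1 takes values in $\{0,\ldots,R+1\}$, and the construction fits Examples 2 and 3.

For Example 2, place $x$ at distance $R+1+d(x,\omega)$ from $\omega$, and all other distinct points at distance $R+1$. This is a metric, because all positive distances lie in $[R+1,2R+2]$.

For Example 3, append a loss vector to each observation. It equals $(d(x,\omega)/(R+1))_{x\in\mathcal X}$ with probability $1/(4k)$, and zero otherwise. The excess risk is then proportional to $d$, and the success probability with $k$ observations is at most $1/2$.

**Corollary 4.2.** *There is a problem with countably many worlds and explanations such that $N_L(1)=1$ and $N_K(\rho)=\infty$ for every finite $\rho$.*

### 4.2 Limits for metric problems

Even in a metric problem, keeping either the resolution or the data fixed makes KA expensive.

**Proposition 4.3.** *For arbitrarily large $M$, there are metric problems with $M$ worlds of each of the following kinds.*

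1. *$N_L(1)=O(\log\log M)$, while $N_K(1)>\frac12\log M$.*
2. *One observation suffices to learn each proposition at a constant resolution, with error at most $1/100$, while $N_K(\frac13\log M)>1$.*

By Corollary 3.3, relaxing both by a factor $O(\log\log M)$ removes these obstacles.

## 5. Discussion

### 5.1 Summary

The claim of [7] persists even when every proposition can be learned: no universal constants convert learning into knowledge. However, the gap is much smaller than the classical bound suggests. At each fixed ratio $R$ of resolutions, its worst-case size is $(\log M)^{1/R+o(1)}$. In metric problems of moderate entropy, learning and knowledge have the same polynomial rate.

### 5.2 Extensions

*5.2.1 Correctly specified metric problems.* Theorem 4.1 proves optimality for general discrepancies, for misspecified models and for excess risk. Within Example 1, we have proved only the two lower bounds of Proposition 4.3. We do not know whether constant factors in both data and resolution suffice there.

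*5.2.2 Lower-order factors.* The bounds of Theorem 1.1 differ by a factor of order $R^4(\log\log M)^{1/R}$, which we have not removed.

*5.2.3 Computation.* Our agents apply very many tests to each batch of data. The theorems bound the number of observations and say nothing about running time.

## Supplement: Proofs of results

We attach an independent uniform variable to each observation, so that randomized tests become functions of the data. By Hoeffding's inequality, a majority vote over $\lceil8\ln(1/\delta)\rceil$ independent samples reduces error $1/4$ to error $\delta$. We call such a group of $\lceil8\ln(1/\delta)\rceil N_L(\epsilon)$ observations a *batch of error $\delta$*.

### A. Proofs of results from Section 2

**Proof of Proposition 2.3.** After adding empty sets, we may index the family by $u\in\mathbb F_2^a$. For each $v\in\mathbb F_2^a$, let $y_v\in\{0,1\}$ be the answer of the test for $\bigcup_{u\cdot v=1}\mathsf T_u$ at threshold $t$. Select a $u$ that minimizes the number of $v$ with $y_v\ne u\cdot v$.

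Under the hypothesis, $\Pr_\omega(y_v\ne u^*\cdot v)\le\delta$ for each $v$. Two distinct linear forms disagree on half of all $v$. A wrong selection therefore requires at least a quarter of the answers to be wrong. By Markov's inequality, this has probability at most $4\delta$. ∎

### B. Proofs of results from Section 3

**Proof of Theorem 3.1.** We use batches of error $1/16$. Fix a world $\omega$ with $\mathbf P_0(\mathsf S_t(\omega))\ge2^{-I}$, and write
$$
\mathsf A_r=\mathsf S_{t+r\epsilon}(\omega),\qquad J_r(\mathbf Q)=-\log\mathbf Q(\mathsf A_r).
$$
These quantities enter only the analysis. The agent's operations do not depend on $\omega$.

*Step 1: one update.* Let $\mathbf Q$ be a countably supported belief with $J_r(\mathbf Q)<\infty$, and let $\mathsf D$ be a fresh batch. For $a\ge1$, draw a list of $2^a$ explanations independently from $\mathbf Q$. Apply Proposition 2.3 to the corresponding singletons, at threshold $t+r\epsilon$. Let $\mathbf Q^{(a)}$ be the law of the selected explanation, with $\mathsf D$ held fixed. There are only countably many lists, so this law is measurable in $\mathsf D$. Put $\mathbf Q^{(0)}=\mathbf Q$ and
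$$
\mathbf Q^+=\sum_{a\ge0}w_a\mathbf Q^{(a)},\qquad w_a=(1-2^{-1/2})2^{-a/2}\ge2^{-2-a/2}.
$$
We claim that
$$
\mathbf E_\omega J_r(\mathbf Q^+)\le J_r(\mathbf Q)-\tfrac14J_{r+1}(\mathbf Q)+5.\tag{3}
$$

The term $a=0$ gives $J_r(\mathbf Q^+)\le J_r(\mathbf Q)+2$ for every $\mathsf D$. This proves (3) when $v:=J_{r+1}(\mathbf Q)<2$.

Otherwise let $a=\lfloor v\rfloor-1$, so that $a\ge1$, $a\ge v-2$ and $2^a\mathbf Q(\mathsf A_{r+1})\le1/2$. Call a list *isolating* if one entry lies in $\mathsf A_r$ and all other entries lie outside $\mathsf A_{r+1}$. The probability of an isolating list is
$$
2^a\,\mathbf Q(\mathsf A_r)\big(1-\mathbf Q(\mathsf A_{r+1})\big)^{2^a-1}\ge2^{a-1}\mathbf Q(\mathsf A_r).
$$
Let $Y(\mathsf D)$ be the probability of selecting a wrong entry, conditional on $\mathsf D$ and on the list being isolating. Proposition 2.3 gives $\mathbf E_\omega Y\le1/4$, so $Y\le1/2$ with probability at least $1/2$. On that event $\mathbf Q^{(a)}(\mathsf A_r)\ge2^{a-2}\mathbf Q(\mathsf A_r)$, whence
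$$
J_r(\mathbf Q^+)\le J_r(\mathbf Q)+4-a/2\le J_r(\mathbf Q)+5-v/2 .
$$
Together with the bound valid for every $\mathsf D$, this proves (3).

*Step 2: one level.* Let $L=\max(2,\lceil I^{1/R}\rceil)$. Starting from a belief $\mathbf Q_0$, perform $4L$ successive updates at level $r$, each with a fresh batch. Call the results $\mathbf Q_1,\ldots,\mathbf Q_{4L}$, and let $\bar{\mathbf Q}$ be the average of $\mathbf Q_0,\ldots,\mathbf Q_{4L-1}$. Summing (3) and using $J_r\ge0$ gives
$$
\sum_{i<4L}\mathbf E_\omega J_{r+1}(\mathbf Q_i)\le4\,\mathbf E_\omega J_r(\mathbf Q_0)+80L .
$$
By convexity of $-\log$,
$$
\mathbf E_\omega J_{r+1}(\bar{\mathbf Q})\le\frac{\mathbf E_\omega J_r(\mathbf Q_0)}{L}+20.\tag{4}
$$

*Step 3: successive levels.* Start from $\mathbf P_0$ and apply Step 2 for $r=0,\ldots,R-2$, using each output as the next input. By (4), the resulting belief has expected $J_{R-1}$ at most $I/L^{R-1}+40\le L+40$. When $R=1$, this belief is $\mathbf P_0$ itself.

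Run the procedure $j=\lceil\log(2/\eta)\rceil$ times independently, and let $\mathbf Q$ be the average of the results. By Markov's inequality, each run has $J_{R-1}\le2L+80$ with probability at least $1/2$. Therefore, except with probability $2^{-j}$,
$$
J_{R-1}(\mathbf Q)\le u:=2L+80+j.\tag{5}
$$

*Step 4: the last level.* Take $b=u+j+2$ fresh batches. Let $\mathsf K$ consist of the atoms $x$ of $\mathbf Q$ for which the test of $\{x\}$, at threshold $t+(R-1)\epsilon$, accepts on more than half of these batches. Let $\mathbf P$ be $\mathbf Q$ conditioned on $\mathsf K$, or $\mathbf Q$ itself if $\mathbf Q(\mathsf K)=0$.

Condition on a $\mathbf Q$ satisfying (5). An atom in $\mathsf A_{R-1}$ is excluded from $\mathsf K$ with probability at most $2^b16^{-b/2}=2^{-b}$. An atom outside $\mathsf A_R$ is included with at most the same probability. Thus $\mathbf Q(\mathsf K)\ge2^{-u-1}$ except with probability $2^{1-b}$, and $\mathbf E_\omega\mathbf Q(\mathsf K\setminus\mathsf A_R)\le2^{-b}$. Consequently,
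$$
\mathbf E_\omega\big[\mathbf P(\mathsf A_R^c)\mid\mathbf Q\big]\le2^{1-b}+2^{u+1-b}\le2^{-j}.
$$
The total error is at most $2^{1-j}\le\eta$. The number of batches is $4Lj(R-1)+b=O(RI^{1/R}\log(2/\eta))$. ∎

**Proof of Theorem 3.2.** Suppose that an estimator $\hat x$ has accuracy $\epsilon$, and that $\mathsf A,\mathsf B$ are $3\epsilon$-separated. Deciding for $\mathsf A$ when $d(\hat x,\mathsf A)\le\epsilon$ proves the first inequality.

Let $\mathbf P_0$ be uniform on the centers of a minimal cover by $\epsilon$-balls. Theorem 3.1, with $t=\epsilon$, $I=H$ and $\eta=1/4$, gives (1).

For (2), use batches of error $\delta=1/(100k)$, and put $K=200H^{1/k}$. Suppose that a finitely supported belief satisfies $\mathbf Q(\mathsf S_t(x_0))\ge e^{-u}$, with $u$ known. Put $\lambda=(u+3)/K$ and $\mathsf B=\mathsf S_{t+K\epsilon}(x_0)$. The Gibbs distribution
$$
\mathbf G(x)\propto\mathbf Q(x)\,e^{-\lambda d(x,x_0)/\epsilon}
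$$
satisfies $\mathbf G(\mathsf B^c)\le e^{u-\lambda K}=e^{-3}$.

For each atom $x$ of $\mathbf Q$, draw an independent exponential variable $E_x$ with rate $\mathbf Q(x)$. Define
$$
g_x(\omega)=\lambda\big\lfloor\lambda^{-1}\ln E_x\big\rfloor+\lambda d(x,\omega)/\epsilon,
\qquad
\mathsf C_x=\{\omega: g_y(\omega)>g_x(\omega)+\lambda\text{ for all atoms }y\ne x\}.
$$
The rounding leaves only countably many possible systems of cells. The function $g_y-g_x$ is $(2\lambda/\epsilon)$-Lipschitz, exceeds $\lambda$ on $\mathsf C_x$, and is below $-\lambda$ on $\mathsf C_y$. Hence distinct cells are $\epsilon$-separated.

The variables $Z_x=E_xe^{\lambda d(x,x_0)/\epsilon}$ are independent exponentials with rates proportional to $\mathbf G(x)$. We have $x_0\in\mathsf C_x$ whenever $Z_y>e^{2\lambda}Z_x$ for all $y\ne x$. This event has probability
$$
\frac{\mathbf G(x)}{\mathbf G(x)+e^{2\lambda}(1-\mathbf G(x))}\ge e^{-2\lambda}\mathbf G(x).
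$$
So $x_0$ lies in a cell $\mathsf C_x$ with $x\in\mathsf B$ with probability at least $0.95e^{-2\lambda}$.

Apply Proposition 2.3 to the cells, at threshold $0$, with a fresh batch. Let $\mathbf Q^+$ be the law of the selected atom, with the batch held fixed. Conditioning on the preceding event and arguing as in Step 1 above, we obtain
$$
\mathbf E_{x_0}\mathbf Q^+(\mathsf B)\ge0.95(1-4\delta)e^{-2\lambda},
\qquad
\Pr_{x_0}\big(\mathbf Q^+(\mathsf B)\ge e^{-2\lambda-1}\big)\ge1-8\delta.\tag{6}
$$

Iterate $k$ times, starting from $\mathbf P_0$, $t=\epsilon$ and $u=H$. After each step, replace $(t,u)$ by $(t+K\epsilon,\,2\lambda+1)$. With $\kappa=K/2$, the successive values $\mu_i$ of $2\lambda$ satisfy $\mu_1=(H+3)/\kappa$ and $\mu_{i+1}=(\mu_i+4)/\kappa$. Hence
$$
\mu_k\le H\kappa^{-k}+\frac4{\kappa-1}<0.06 .
$$
Use the second bound of (6) in the first $k-1$ steps, and the first bound in the last step. The expected final belief in the ball of radius $(1+kK)\epsilon$ is at least $0.92\cdot0.95\cdot0.96\,e^{-0.06}>3/4$. This proves (2). ∎

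**Proof of Corollary 3.3.** Part 1 is (1) with $R=\ell$.

For Part 2, let $\mathsf A,\mathsf B$ be nonempty and $\epsilon$-separated. The 1-Lipschitz function $d(\cdot,\mathsf A)$ vanishes on $\mathsf A$ and is at least $\epsilon$ on $\mathsf B$. Comparing its estimate with $\epsilon/2$ shows that $N_L(\epsilon)\le N$.

In Part 3 we have $N<N_L(\epsilon)$, so some $\epsilon$-separated pair has no test with both errors at most $1/4$. For dominated families, the theorem of Le Cam and Kraft [17] states that the infimum over tests of the sum of the two maximal errors equals one minus the total variation distance between the convex hulls. That distance is therefore at most $3/4$, and suitable finite mixtures are within $4/5$.

For Part 4, fix $0<\gamma<1$. For small $\epsilon$, Part 1 gives $N_K(\epsilon^{1-\gamma})\le\epsilon^{-\gamma}N_L(\epsilon)$. Combine this with $N_L(3\epsilon)\le N_K(\epsilon)$, and let $\gamma\to0$. ∎

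### C. Proofs of results from Section 4

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the kernel. The parts outside the kernel are the petals. We use the lemma of Erdős and Rado [9]: more than $a!(p-1)^a$ distinct sets of size $a$ always include a sunflower with $p$ petals.

**Proof of Theorem 4.1.** Put $n_s=nL^{R-s}$ for $0\le s\le R$. Since $k\ge1$, we have
$$
L\ge2^{13},\qquad h\ge2^{14},\qquad n\ge128,\qquad R\le h,\qquad h^{10}\le2^{n_s}\le\sqrt M .
$$

*Step 1: the worlds.* Let $q=2^{\lceil2h^2\rceil}$, and let $\Omega$ be the set of polynomials of degree less than $n_0$ over $\mathbb F_q$. Then $\ln|\Omega|\le h^3$.

Choose disjoint sets $E_0,\ldots,E_R\subset\mathbb F_q$, each of size $8n_0$. Together they occupy at most half of the field. Partition $E_s$ into $n_s$ blocks of size $8L^s$. A *symbol of level $s$* is a block of $E_s$ together with an assignment of field values to its points.

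By evaluation, each world determines a set $\Sigma_s(\omega)$ of $n_s$ symbols of level $s$. Distinct polynomials agree at fewer than $n_0$ points, so
$$
|\Sigma_s(\omega)\cap\Sigma_s(\omega')|<n_s/8\qquad(\omega\ne\omega').\tag{7}
$$

*Step 2: the explanations.* Each of the $M$ explanations marks some of the symbols. Let $f_s(x,\omega)$ be the fraction of $\Sigma_s(\omega)$ marked by $x$. We claim that the marks can be chosen with three properties.

- **(a)** If $|\mathsf T|\ge4^{n_s}$, at most $2^{h^2}$ worlds satisfy $\max_{x\in\mathsf T}f_s(x,\omega)<7/8$.
- **(b)** Every world has an explanation with $f_0(x,\omega)=1$.
- **(c)** Every explanation marks at most $9/16$ of the symbols of each block.

Choose all marks independently, each with probability $1/2$.

For (a), fix $s$, a set $\mathsf T$ of exactly $m=4^{n_s}$ explanations, and $M$ worlds whose sets $\Sigma_s$ form a sunflower. By (7), each petal contains more than $7n_s/8$ symbols. An explanation marks a whole petal with probability at least $2^{-n_s}$. These events are independent across explanations and petals. The probability that none occurs is thus at most $\exp(-2^{n_s}M)$.

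The natural logarithm of the number of choices of $\mathsf T$ and of the sunflower is at most
$$
m\ln M+Mh^3\le2^{n_s}\sqrt M\ln M+Mh^3\le\tfrac12\,2^{n_s}M.
$$
Hence, except with probability $(R+1)e^{-M/2}$, every such choice at every level includes a pair with $f_s(x,\omega)>7/8$. The worlds in (a) then contain no sunflower with $M$ petals. Their number is at most $n_s!\,M^{n_s}\le M^h=2^{h^2}$.

Property (b) fails with probability at most $|\Omega|\exp(-M2^{-n_0})\le\exp(h^3-\sqrt M)$. Each block has at least $q$ symbols, so by Hoeffding's inequality (c) fails with probability at most $M(R+1)h\,e^{-q/128}$. The three bounds sum to less than one. Fix marks that satisfy (a)–(c).

*Step 3: the discrepancy and the data.* For $0\le r\le R$, put
$$
\theta_r=\frac78-\frac r{8R},\qquad
\mathsf S_r(\omega)=\{x: f_s(x,\omega)\ge\theta_r\text{ for some }s\le r\},
$$
and let $\mathsf S_{R+1}(\omega)=\mathcal X$. These sets increase with $r$, and $\mathsf S_0(\omega)$ is nonempty by (b). Define $d(x,\omega)$ as the least $r$ with $x\in\mathsf S_r(\omega)$.

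One observation has two parts.

- For each $s<R$, it reveals the symbols of $\omega$ on $b_s=256R^2n_{s+1}$ blocks of $E_s$, chosen independently and uniformly.
- It reveals a uniform point $\zeta$ of $\mathbb F_q\setminus\bigcup_sE_s$, together with $\omega(\zeta)$.

*Step 4: one observation suffices for learning.* Fix a nonempty $\mathsf T$. Since $d$ is integer-valued, it is enough to consider integer thresholds $r$. For $r\ge R$, always accept. For $r<R$ there are two cases.

First suppose that $|\mathsf T|\ge4^{n_{r+1}}$. Let $\Omega'$ be the set of worlds in which $\mathsf T$ misses $\mathsf S_{r+1}$. By (a), $|\Omega'|\le2^{h^2}$. Reject exactly when some member of $\Omega'$ takes the observed value at $\zeta$. This test never errs on $\Omega'$. In any other world it rejects with probability at most $2^{h^2}n_0/(q/2)<1/4$.

Now suppose that $|\mathsf T|<4^{n_{r+1}}$. Let $\hat f_s(x)$ be the fraction of the observed symbols of level $s$ that are marked by $x$. Accept exactly when
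$$
\hat f_s(x)\ge\theta_r-\frac1{16R}\quad\text{for some }x\in\mathsf T\text{ and some }s\le r.
$$
This threshold is midway between $\theta_{r+1}$ and $\theta_r$, and $b_s\ge b_r$ for $s\le r$. By Hoeffding's inequality and a union bound, either error has probability at most
$$
R\,4^{n_{r+1}}\exp\Big(-\frac{2b_r}{256R^2}\Big)=R\,(4/e^2)^{n_{r+1}}\le R\,h^{-5}<\frac14 .
$$
Therefore $N_L(1)=1$.

*Step 5: $k$ observations do not suffice for knowledge.* Let $\omega$ be uniform on $\Omega$. By polynomial interpolation, its values at any $n_0$ distinct points are independent and uniform. The observed locations are independent of $\omega$.

At each level $s<R$, the $k$ observations reveal at most a fraction
$$
\frac{kb_s}{n_s}=\frac{256kR^2}{L}\le\frac1{32R}
$$
of the blocks. They reveal none at level $R$. In total they reveal at most $n_0/4+k\le n_0/2$ values of $\omega$. Two further blocks contain at most $16n_0/n\le n_0/2$ points. Hence, given the data, the unrevealed symbols at each level are uniform and pairwise independent.

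Condition on the data and fix any explanation $x$. By (c), $f_s(x,\omega)$ has mean at most $1/32+9/16<5/8$. Its variance is at most $1/(4n_s)$. Chebyshev's inequality gives
$$
\Pr\big(x\in\mathsf S_R(\omega)\mid\text{data}\big)
\le\sum_{s=0}^R\Pr\big(f_s(x,\omega)\ge\tfrac34\mid\text{data}\big)
\le\sum_{s=0}^R\frac{16}{n_s}\le\frac{32}n\le\frac14 .
$$
This holds for every $x$, so it holds for the output of any estimator. ∎

**Proof of Corollary 4.2.** For each $j\ge1$, take the problem of Theorem 4.1 with $R=j$ and with $M$ so large that $k\ge j$. Form the disjoint union of these problems. Let each observation also reveal $j$, and set $d=\infty$ between different components.

A proposition is learned by applying the test for its restriction to the observed component, so $N_L(1)=1$. For every $j\ge\rho$, component $j$ shows that $N_K(\rho)>j$. ∎

**Proof of Proposition 4.3.** For Part 1, let $\mathcal X=\mathbb F_2^h$, and join each pair of worlds by an edge independently with probability $1/2$. Distinct worlds are at distance $1$ if joined, and at distance $2$ otherwise. For large $h$, some outcome has both of the following properties.

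- Any two disjoint sets of $3h$ worlds are joined by an edge. The failure probability is at most $2^{6h^2-9h^2}$.
- Every ball of radius $1$ contains at most $2/3$ of each affine subspace of dimension at least $h/2$. The failure probability is at most $2^{O(h^2)}\exp(-c\,2^{h/2})$, for an absolute $c>0$.

An observation is $(v,v\cdot x_0)$, with $v$ uniform in $\mathbb F_2^h$. Of two $1$-separated sets, one has fewer than $3h$ members. Decide for that set exactly when one of its members is consistent with the data. The error after $N$ observations is at most $3h2^{-N}$, so $N_L(1)=O(\log h)$. Under the uniform prior, at most $h/2$ observations leave a posterior that is uniform on an affine subspace of dimension at least $h/2$. Thus $N_K(1)>h/2$.

For Part 2, take a family of 3-regular expander graphs [22], with the graph metric. By expansion, there is a constant $\epsilon_0$ such that any two sets of at least $M/100$ vertices are within distance $\epsilon_0$. An observation consists of $x_0$ and an independent uniform vertex, in random order.

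Of two $\epsilon_0$-separated sets, one has fewer than $M/100$ vertices. Decide for it exactly when it contains an observed vertex. The error is at most $1/100$.

Under the uniform prior, the two observed vertices are equally likely to be $x_0$. They are within distance $\frac23\log M$ of each other with probability at most $3M^{-1/3}$. An estimator is therefore within $\frac13\log M$ of $x_0$ with probability at most $1/2+3M^{-1/3}$, which is below $3/4$ for large $M$. ∎
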